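# Dimension-Free Completion of Interpolation Sets under Unrelaxable Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based derivative-free method that reuses old evaluations must extend a given set of interpolation directions to a basis. If the constraints are unrelaxable, the new directions must be feasible. We ask how much conditioning has to be lost in this step. For every convex feasible set, we prove that a factor $O(\xi^{-1}\log(\mathrm e/\xi))$ suffices, where $\xi$ is the pivot size that the feasible part of the trust region guarantees. This factor does not depend on the dimension and is optimal up to the logarithm. For bound constraints, an explicit randomized algorithm attains the optimal worst-case order for every box and every $\ell_q$ trust region with $q\ge2$. By contrast, choosing $m$ new directions by exact pivot maximization at a vertex of a box loses a factor $\exp(\Theta(\sqrt m))$ in the worst case.

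**AMS classification.** 90C56, 65F35, 52A23, 62K05

## 1. Introduction

Curtis, Dezfulian, and Wächter [7] build an interpolation set in $\mathbb R^n$ in two phases. The first phase takes directions from a history of evaluations; call their matrix $A$. The second adds a matrix $D$ of $m$ new feasible directions, each of which requires an expensive evaluation. The error bounds for the resulting model, including the effect of surrogate errors, are governed by the constant $\Lambda$ in

$$\big\|[A\ \ D]^{-1}\big\|\le \Lambda/\Delta, \tag{1}$$

where $\Delta$ is the trust region radius. They show that every pivot of a QR factorization can be kept above $\xi\Delta$ for a suitable $\xi>0$. For a Euclidean trust region, they deduce (1) with $\Lambda=n^{(n-1)/2}\xi^{-n}$.

Without constraints the second phase loses nothing, because one can append an orthogonal basis of the complement of $A$. At a vertex of a box, that complement may contain no feasible direction. The obvious substitute, coordinate directions, can be poor. For example, let $A=\mathbf 1/\sqrt n$ at the vertex of the nonnegative orthant, with $\Delta=1$. Every completion by coordinate vectors then has smallest singular value at most $1/\sqrt n$.

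We therefore ask: *if the history must be kept and no extra evaluation is allowed, is a loss that grows with the dimension unavoidable?* We show that it is not.

### 1.1. Contributions

Let $\sigma$ be the smallest singular value of $A$, and let $c>0$ denote a universal constant.

1. **Convex constraints (Theorem 4.3).** There is always a feasible completion whose smallest singular value is at least
$$c\,\frac{\xi}{\log(\mathrm e/\xi)}\,\min\{\sigma,\Delta\}.$$
There are instances on which no completion exceeds $4\xi\min\{\sigma,\Delta\}$.

2. **Bound constraints (Theorem 3.2).** An explicit algorithm attains $c\min\{\sigma,\ m^{1/2-1/q}\Delta,\ \sqrt m\,b\}$, where $b$ is, within a factor of two, the shortest side of the box. This order is optimal in the worst case. If $q=2$ and $b\ge\Delta/\sqrt m$, it is optimal on every instance.

3. **Pivoting (Theorem 5.2).** At a vertex of a box, exact pivot maximization can lose a factor $2^{\Omega(\sqrt m)}$, although all its pivots are at least $\Delta/\sqrt2$. The order $\sqrt m$ of the exponent is sharp.

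Our constants are small and have not been optimized. The first result is an existence theorem, and we claim an efficient algorithm only for bound constraints.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B$ for the Euclidean unit ball, and $P_F$ for the orthogonal projector onto a subspace $F$. The vectors $\mathbf 1$ and $\mathbf e_i$ are the all-ones and unit vectors, $[n]=\{1,\dots,n\}$, and $x^\pm=\max\{\pm x,0\}$ entrywise. For a matrix $M$ with $n$ rows, $\sigma_n(M)=\min_{\|y\|=1}\|M^Ty\|$. A map defined on vectors is applied to a matrix column by column. Mutual information is denoted by $\mathcal I$, and $c,C$ are positive universal constants.

Throughout, $g\sim N(0,I_m/m)$, and $G\in\mathbb R^{m\times m}$ has independent columns distributed as $g$. We use the following facts.

* **(G1)** [3] For Lipschitz $f$, $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2/m$. Hence a 1-Lipschitz vector-valued $\varphi$ satisfies $\operatorname{Cov}\varphi(g)\preceq I/m$ and $\operatorname{tr}\operatorname{Cov}\varphi(g)\le1$. If $f_1,\dots,f_N$ are 1-Lipschitz in the Frobenius norm, then $\mathbb E\max_i(f_i(G)-\mathbb Ef_i(G))\le\sqrt{2(\log N)/m}$.
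* **(G2)** [8] $\mathbb E\|G\|\le2$. The first $k$ columns of $G$ have smallest singular value at least $1-\sqrt{k/m}-x$ with probability at least $1-\mathrm e^{-mx^2/2}$.
* **(G3)** [19] For $\gamma=N(0,I_r/r)$ and any probability measure $\nu$, $W_2(\nu,\gamma)^2\le(2/r)\,\mathrm{KL}(\nu\|\gamma)$.
* **(G4)** [13] Let $v$ be a bounded random vector and let $Y_\lambda$ be $\sqrt\lambda\,v$ plus independent standard Gaussian noise. Then $\mathcal I(v;Y_{\lambda_0})=\frac12\int_0^{\lambda_0}\mathbb E\|v-\mathbb E[v\mid Y_\lambda]\|^2\,d\lambda$.

### 1.3. Problem Formulation

Let $\Omega\subseteq\mathbb R^n$ be closed and convex with nonempty interior, and let $x_0\in\Omega$ be the current iterate. The set of admissible directions is

$$K=\{d:\ x_0+d\in\Omega,\ \|d\|_q\le\Delta\}.$$

We take $q=2$ in Sections 4 and 5. In that case the *pivot threshold* is

$$\xi=\Delta^{-1}\min_{\|z\|=1}\ \max_{d\in K}|z^Td|\in(0,1].$$

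It is the largest number such that, for every nonzero subspace, some $d\in K$ has a projection of length at least $\xi\Delta$ onto that subspace. Since $0\in K$, comparing support functions gives

$$K-K\supseteq\xi\Delta B. \tag{2}$$

We allow $A$ to have any number of columns, so regression models are covered as well. Fix a budget $m\in[n]$. Let $Z\in\mathbb R^{n\times m}$ consist of orthonormal eigenvectors for the $m$ smallest eigenvalues of $AA^T$. Let $\sigma^2$ be the next eigenvalue, with $\sigma=\infty$ if $m=n$. In the interpolation case, $A$ has $n-m$ independent columns, $Z$ spans $\operatorname{null}(A^T)$, and $\sigma$ is as in Section 1.1.

A *completion* is a matrix $D\in\mathbb R^{n\times m}$ with columns in $K$. We want $\sigma_n([A\ D])$ to be large. Some unit vector in the span of the lowest $m+1$ eigenvectors is orthogonal to the columns of $D$, so every completion satisfies

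$$\sigma_n([A\ D])\le\sigma. \tag{3}$$

### 1.4. Literature Review

Pivot tests for interpolation sets, and the exponential bounds derived from them, appear in [6, 20]. They were adapted to unrelaxable bounds in [7, Theorems 3.5 and 3.7]. For convex sets, Hough and Roberts [14] and Roberts [17] weaken the notion of a fully linear model and control Lagrange polynomials on $K$ by exchanging points. The underlying maximal-volume principle also applies to our problem. If $D$ maximizes $|\det Z^TD|$, Cramer's rule bounds the rows of $(Z^TD)^{-1}$ by $1/(\xi\Delta)$, and Lemma 2.1 then gives a loss of $O(m/\xi)$. In a wide box, the row selection results of [11, 12] give a loss of $O(\sqrt{m(n-m)+1})$.

Dimension-free conditioning is available when $K$ is a whole ball. See [4, 5] for Powell-type methods, and see Kleywegt, Milz, Singh, and Xie [16] for the optimal choice of new directions given reused ones. Rounding methods for E-optimal design [1, 2] allow general design regions, but their constant-factor guarantees require a constant factor more points than dimensions. To our knowledge, no dimension-free bound with exactly $m$ new points was known, even for the orthant.

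Several of our tools have precedents. The difficulty in Section 4 is that the chords promised by (2) have different midpoints. Rudelson [18] studied this phenomenon for volumes of sections. Conditioning on a Gaussian observation of suitably chosen strength comes from [9, 10]. The example in Section 5 is modeled on Kahan's matrix [15].

### 1.5. Organization

Section 2 turns a suitable random feasible direction into a completion. Sections 3 and 4 construct such directions for boxes and for convex sets. Section 5 analyzes pivot maximization. One random matrix estimate is proved in Appendix A.

## 2. A Randomized Completion Framework

A good completion must cover the range of $Z$, and its span must stay away from the directions already covered by $A$. The following lemma separates these two requirements.

**Lemma 2.1.** *If $\|(Z^TD)^{-1}\|\le1/\tau$ and $\|D(Z^TD)^{-1}\|\le1/\theta$ with $\theta\in(0,1]$, then $\sigma_n([A\ D])\ge\frac13\min\{\tau,\theta\sigma\}$.*

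*Proof.* Assume $\sigma>0$ and let $\Gamma=D(Z^TD)^{-1}$. For $y\in\mathbb R^n$ put $y'=y-ZZ^Ty$, so that $\|y'\|\le\|A^Ty\|/\sigma$. Since $\Gamma^TZ=I$, we have $y=Z\Gamma^Ty+(I-Z\Gamma^T)y'$. Thus $\|y\|\le\|D^Ty\|/\tau+2\|A^Ty\|/(\theta\sigma)$. ∎

We will draw directions that resemble a shifted Gaussian vector. Let $\delta_0\in(0,1)$ be the universal constant fixed in the proof of Theorem 2.4.

**Definition 2.2.** Let $t>0$ and $\theta\in(0,1]$. A *$(t,\theta)$-sampler* is a map $a:\mathbb R^m\to K$ of the form $a(y)=p+tZy+\varphi(y)$, with $\mathbb E\varphi(g)=0$, such that

* (S1) $Z^T\varphi$ is $2t$-Lipschitz and $\operatorname{Cov}Z^T\varphi(g)\preceq\delta_0t^2I/m$;
* (S2) $\varphi$ is $(2t/\theta)$-Lipschitz;
* (S3) $\|Z^Tp\|\ge\theta\|p\|>0$.

The next estimate converts small covariance into small spectral norm. Its proof is in Appendix A.

**Lemma 2.3.** *Let $\delta\in(0,1]$. Suppose that $\varphi$ is 1-Lipschitz, $\mathbb E\varphi(g)=0$, $\operatorname{Cov}\varphi(g)\preceq\delta I/m$, and $\mathbb E\|\varphi(g)\|^2\le\delta$. Then $\mathbb E\|\varphi(G)\|\le C\delta^{1/5}$.*

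Taking $D=a(G)$ would fail for two reasons. A square Gaussian matrix is ill conditioned, and the common shift $p$ can create a small singular value. Steps 2 and 3 below remove these obstacles.

> **Algorithm 1: Completion from a sampler $a$ with mean $p$**
>
> 1. Draw $G$ and compute its singular value decomposition $\sum_is_iu_iv_i^T$, with $s_1\ge\dots\ge s_m$.
> 2. Set $G'=\sum_is_{m+1-i}u_iv_i^T$ and $Y=(G+G')/2$.
> 3. Choose a diagonal sign matrix $S$ such that $SY^{-1}Z^Tp\ge0$.
> 4. Return $D=\frac12\big(a(GS)+a(G'S)\big)$.

**Theorem 2.4.** *Given a $(t,\theta)$-sampler, Algorithm 1 returns a completion. With probability at least $1/2$, it satisfies $\sigma_n([A\ D])\ge c\min\{t,\theta\sigma\}$.*

*Proof.* The columns of $D$ lie in $K$ by convexity. Put

$$X=\tfrac12\big(\varphi(GS)+\varphi(G'S)\big),\qquad v=(tYS)^{-1}Z^Tp\ge0,\qquad N=(tYS)^{-1}Z^TX.$$

Then

$$D=p\mathbf 1^T+tZYS+X,\qquad Z^TD=tYS\,(I+v\mathbf 1^T+N).$$

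The map $G\mapsto G'$ preserves singular values and commutes with left and right orthogonal transformations. Hence $G'$ has the law of $G$, and the direction of $Y^{-1}Z^Tp$ is uniform on the sphere. A uniform unit vector $x$ satisfies $\mathbb E\|x\|_4^4\le3/m$, and $\|x\|_1\ge\|x\|_4^{-2}$ by Hölder's inequality.

The singular values of $Y$ lie in $[s_{\lceil m/2\rceil}/2,\ s_1]$. With probability $0.9$, $s_{\lceil m/2\rceil}$ exceeds a universal constant. This follows from (G2) for large $m$, and from almost sure invertibility for the finitely many other $m$.

For every $S$ we have $\|\varphi(GS)\|\le\|\varphi(G)\|+\|\varphi(-G)\|$, and likewise for $G'$ and for $Z^T\varphi$. Apply Lemma 2.3 to $Z^T\varphi/(2t)$ with $\delta=\delta_0$ and, using (G1), to $\theta\varphi/(2t)$ with $\delta=1$. This gives $\mathbb E\|Z^TX\|\le C\delta_0^{1/5}t$ and $\mathbb E\|X\|\le Ct/\theta$.

By these facts and Markov's inequality, there is a universal $c_1\in(0,1]$, independent of $\delta_0$, such that each of the following holds with probability at least $0.9$:

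$$\sigma_m(Y)\ge c_1,\quad \|Y\|\le\frac1{c_1},\quad \|v\|_1\ge c_1\sqrt m\,\|v\|,\quad \|X\|\le\frac t{c_1\theta},\quad \|Z^TX\|\le\frac{\delta_0^{1/5}t}{c_1}.$$

Fix $\delta_0=(c_1^3/4)^5$ and suppose that all five hold. Then $\|N\|\le c_1/4$.

For $w\in\mathbb R^m$ let $\hat w=(I+v\mathbf 1^T)w$. Since $v\ge0$, we have $\mathbf 1^T\hat w=(1+\|v\|_1)\mathbf 1^Tw$. We obtain, in turn,

$$\|v\|\,|\mathbf 1^Tw|\le\frac{\|\hat w\|}{c_1},\qquad \|w\|\le\frac{2\|\hat w\|}{c_1},\qquad \|Z^TDw\|\ge\frac{c_1t}2\|\hat w\|.$$

By (S3), $\|p\|\le t\|v\|/(c_1\theta)$. Therefore

$$\|Dw\|\le\|p\|\,|\mathbf 1^Tw|+(t\|Y\|+\|X\|)\|w\|\le\frac{5t}{c_1^2\theta}\|\hat w\|.$$

Lemma 2.1 now applies with the parameters $c_1^2t/4$ and $c_1^3\theta/10$. ∎

## 3. Bound Constraints

Let $\Omega=[x_L,x_U]$ and $q\in[2,\infty]$. Let $b_j\in(0,\infty]$ be the distance from $x_{0,j}$ to the farther of its two bounds. Define

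$$b=\min_jb_j,\qquad \varrho=\min\{m^{1/2-1/q}\Delta,\ \sqrt m\,b\}.$$

After reflecting coordinates, we may assume that $x_0+d\in\Omega$ whenever $0\le d_j\le b_j$ for all $j$.

Let $\ell_j=\|Z^T\mathbf e_j\|/\sqrt m$, the standard deviation of $(Zg)_j$. Then $\|\ell\|=1$ and $\|\ell\|_\infty\le m^{-1/2}$, so $\|\ell\|_q\le m^{1/q-1/2}$. Consequently $K$ contains the box $[0,\varrho\ell]$.

Fix $M$ with $\mathbb P(|N(0,1)|>M)=\delta_0$, and set $t=\varrho/(4M)$. Let $\operatorname{clip}(x)$ be the projection of $x$ onto $[-M\ell,M\ell]$. Draw a copy $\tilde g$ of $g$ and put $\tilde\ell_j=\ell_j\operatorname{sign}(Z\tilde g)_j$. Let $p$ be whichever of $tM(2\ell\pm\tilde\ell)$ has the larger $\|Z^Tp\|$, and define

$$a(y)=p+t\operatorname{clip}(Zy). \tag{4}$$

**Lemma 3.1.** *With probability at least $1/2$, the map (4) is a $(t,1/6)$-sampler.*

*Proof.* Since $tM\ell\le p\le3tM\ell$, the values of $a$ lie in $[0,\varrho\ell]$. The map $\varphi(y)=t(\operatorname{clip}(Zy)-Zy)$ is odd and $t$-Lipschitz. Let $Q$ be the diagonal matrix indicating the coordinates with $|(Zg)_j|>M\ell_j$. By (G1), for every $x\in\mathbb R^n$,

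$$\operatorname{Var}\big(x^T\varphi(g)\big)\le\frac{t^2}m\mathbb E\|Z^TQx\|^2\le\frac{t^2}m\mathbb E\|Qx\|^2\le\frac{\delta_0t^2}m\|x\|^2.$$

This proves (S1) and (S2).

Next, $\mathbb E[\tilde g^TZ^T\tilde\ell]=\sqrt{2/\pi}$, so $\mathbb E\|Z^T\tilde\ell\|^2\ge2/\pi$ by the Cauchy–Schwarz inequality. Since $\|Z^T\tilde\ell\|\le1$, the event $\|Z^T\tilde\ell\|\ge1/2$ has probability at least $(2/\pi-1/4)/(3/4)>1/2$. On this event, $\|Z^Tp\|\ge tM/2\ge\|p\|/6$. ∎

**Theorem 3.2.** *Given $Z$, Algorithm 1 with the map (4) needs $O(nm^2)$ operations and one singular value decomposition of order $m$. With probability at least $1/4$, its output satisfies*

$$\sigma_n([A\ D])\ge c\min\{\sigma,\varrho\}.$$

*Conversely, every completion satisfies $\sigma_n([A\ D])\le\min\{\sigma,\varrho\}$ in each of the following cases:*

1. *$q=2$, $b\ge\Delta/\sqrt m$, and $A$ has $n-m$ columns;*
2. *the rows of $A$ vanish on a set $J$ of $m$ indices that contains a minimizer of $b_j$.*

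*Proof.* The first assertion follows from Lemma 3.1 and Theorem 2.4. For the converse, by (3) it suffices to prove the bound $\varrho$. In case 1, the matrix is square and has a column of norm at most $\Delta=\varrho$. In case 2, $\sigma_n([A\ D])\le\min_{j\in J}\|D^T\mathbf e_j\|$. Moreover, $\|D^T\mathbf e_j\|\le\sqrt m\,b_j$, and Hölder's inequality gives $\sum_{j\in J}\|D^T\mathbf e_j\|^2\le m\cdot m^{1-2/q}\Delta^2$. ∎

Success can be checked without evaluating the objective, so failed trials cost only linear algebra. Suppose that the first phase accepts a stored point only while $\sigma\ge\tau\Delta$, for some fixed $\tau\in(0,1]$. Then in case 1, (1) holds with $\Lambda=C/\tau$ at every point of the box. The gradient error constant in [7, Lemma 2.4] then has explicit dimension dependence $O(\sqrt n)$.

## 4. General Convex Constraints

By (2), $K$ has a long chord in every direction. To obtain a sampler, we must arrange many displacements around one center. We do this by averaging independent chords. Reversing a chord does not move its midpoint, so the averaged midpoint carries little information about the averaged displacement.

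For a subspace $F$ and $\beta\in(0,1]$, define

$$|x|_\beta^2=\|P_Fx\|^2+\beta^{-2}\|x-P_Fx\|^2,$$

and let $\operatorname{dist}_\beta$ be the associated distance.

**Lemma 4.1.** *For every $\varepsilon\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. Let $F\subseteq E$ be subspaces of dimensions $1\le r\le m$. Let $\mathcal K$ be compact and convex with $\mathcal K-\mathcal K\supseteq B\cap E$. Let $s>0$, and suppose that either*

* (a) *$s\le\kappa\sqrt{r/m}$, and $\|x-P_Ex\|\le\kappa\beta$ for all $x\in\mathcal K$; or*
* (b) *$s\le\kappa$, and $s\|x\|\le\kappa\beta$ for all $x\in\mathcal K$.*

*Then there is a point $p$ with $\mathbb E\operatorname{dist}_\beta(p+su,\mathcal K)^2\le\varepsilon^2s^2$ for $u\sim N(0,P_F/r)$.*

*Proof.* Put $R=6/\varepsilon$ and $\kappa=\varepsilon/(18R^2)$. Choose a power of two $k$ such that $\bar s=1/(4R\sqrt k)$ lies in $[s,\sqrt2s]$. It suffices to prove the conclusion for $\bar s$, since we can then shrink by the factor $s/\bar s$ toward a point of $\mathcal K$.

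*Averaging chords.* For $u\in F$, let $\hat u=u$ if $\|u\|\le R$ and $\hat u=0$ otherwise. Let $f(u)$ be the point of least norm such that both $f(u)\pm\hat u/(2R)$ belong to $\mathcal K$. The function $f$ is even and Borel, and it takes values in $\mathcal K$.

Let $u_1,\dots,u_k$ be independent with law $N(0,P_F/r)$, and put $u=k^{-1/2}\sum_iu_i$. Independently, let $X\in\mathcal K$ be the least-norm lift of a uniform point of $P_E\mathcal K$. Define

$$M=\frac X2+\frac1{2k}\sum_if(u_i)\in\mathcal K,\qquad \zeta=\frac1{4Rk}\sum_i(u_i-\hat u_i)\in F.$$

By convexity, $M+\bar su-\zeta\in\mathcal K$. The summands of $\zeta$ are independent and centered, and $\mathbb E\|u_i\|^4\le3$, so $\mathbb E\|\zeta\|^2\le3\bar s^2/R^2$.

Let $\mathcal O$ be any random variable, to be chosen below, and put

$$p=\mathbb E[M\mid\mathcal O],\qquad \eta=\mathbb E[M\mid\mathcal O,u]-p.$$

Taking conditional expectations shows that $p+\bar su+\eta-\mathbb E[\zeta\mid\mathcal O,u]\in\mathcal K$.

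The function $u\mapsto\operatorname{dist}_\beta(p+\bar su,\mathcal K)$ is $\bar s$-Lipschitz on $F$. Apply (G3) to the conditional law of $u$ given $\mathcal O$. For a copy $u'$ of $u$ independent of $\mathcal O$, we get

$$\big(\mathbb E\operatorname{dist}_\beta(p+\bar su',\mathcal K)^2\big)^{1/2}\le\frac{\varepsilon\bar s}3+\frac{(\mathbb E\|\eta\|^2)^{1/2}}\beta+\bar s\sqrt{\frac{2\,\mathcal I(\mathcal O;u)}r}. \tag{5}$$

It remains to bound the sum of the last two terms by $2\varepsilon\bar s/3$. Some value of $p$ then has the required property.

*Case (b).* Let $\mathcal O$ be constant. The last term of (5) vanishes, and $\eta=\frac12\mathbb E[f(u_1)-\mathbb Ef(u_1)\mid u]$. This conditional expectation multiplies the Hermite component of degree $j$ by $k^{-j/2}$. Since $f$ is even, only degrees $j\ge2$ occur. Hence

$$(\mathbb E\|\eta\|^2)^{1/2}\le\frac{\kappa\beta}{2ks}\le8\sqrt2R^2\kappa\beta\bar s\le\frac23\varepsilon\beta\bar s.$$

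*Case (a).* Put $v=M-P_EM$ and $\lambda_0=2m/(\kappa\beta)^2$. For $\lambda\le\lambda_0$, let $\mathcal O_\lambda=(P_EM,Y_\lambda)$, with $Y_\lambda$ as in (G4).

The vector $P_EM$ lies in $P_E\mathcal K$. Given $u_1,\dots,u_k$, it is uniform on a translate of $\frac12P_E\mathcal K$. It therefore carries at most $m\log2$ nats of information about $u_1,\dots,u_k$. By (G4), $Y_\lambda$ adds at most $\lambda(\kappa\beta)^2/2\le m$. Thus

$$\mathcal I(\mathcal O_\lambda;u_1,\dots,u_k)\le2m.$$

Let $H$ be a Hadamard matrix of order $k$. The $k$ vectors $u^{(j)}=k^{-1/2}\sum_iH_{ji}u_i$ are independent. Because $f$ is even, each pair $(\mathcal O_\lambda,u^{(j)})$ has the law of $(\mathcal O_\lambda,u)$. Mutual information is superadditive over independent variables, so

$$\mathcal I(\mathcal O_\lambda;u)\le2m/k. \tag{6}$$

Let $\eta_\lambda$ denote $\eta$ for $\mathcal O=\mathcal O_\lambda$. It equals $\mathbb E[v\mid\mathcal O_\lambda,u]-\mathbb E[v\mid\mathcal O_\lambda]$. Apply (G4) conditionally on $P_EM$, then conditionally on $(P_EM,u)$, and subtract. This yields

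$$\frac12\int_0^{\lambda_0}\mathbb E\|\eta_\lambda\|^2\,d\lambda=\mathcal I(Y_{\lambda_0};u\mid P_EM)\le\frac{2m}k.$$

Hence $\mathbb E\|\eta_\lambda\|^2\le2(\kappa\beta)^2/k$ for some $\lambda\le\lambda_0$. For this $\lambda$, by (6), the last two terms of (5) sum to at most

$$\frac{\sqrt2\kappa}{\sqrt k}+2\bar s\sqrt{\frac m{rk}}\le\frac{3\sqrt2\kappa}{\sqrt k}=12\sqrt2R\kappa\bar s\le\frac23\varepsilon\bar s.\qquad∎$$

Lemma 4.1 controls an error averaged over a subspace, whereas (S1) concerns every direction. A separation argument closes this gap.

**Lemma 4.2.** *There is a $(t,\theta)$-sampler with $t\ge c\,\xi\Delta/L$ and $\theta\ge c\,\xi/L$, where $L=\log(\mathrm e/\xi)$.*

*Proof.* Assume $\Delta=1$. Let $\varepsilon=\sqrt{\delta_0/6}$, take $\kappa$ from Lemma 4.1, and set

$$\mu=\frac{\kappa\varepsilon}{8L},\qquad t_0=\frac\mu8,\qquad E=\operatorname{range}(Z),\qquad \Phi=\xi^{-1}P_E+\mu(I-P_E),\qquad \mathcal K=\Phi K.$$

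By (2), $\mathcal K-\mathcal K\supseteq B\cap E$. Every $x\in\mathcal K$ satisfies $\|x\|\le1/\xi$ and $\|x-P_Ex\|\le\mu$.

Let $\mathcal A$ be the convex set of $2t_0$-Lipschitz maps $\psi$ such that $t_0Zy+\psi(y)\in\mathcal K$ for all $y\in\mathbb R^m$. We first show that, for every $W\succeq0$ of trace one, some $\psi\in\mathcal A$ satisfies

$$\langle W,\operatorname{Cov}Z^T\psi(g)\rangle<\delta_0t_0^2/m. \tag{7}$$

*Dyadic blocks.* Let $w_1\ge\dots\ge w_m$ be the eigenvalues of $W$. For $0\le l\le\log_2m$, let $F_l\subseteq E$ be the image under $Z$ of the span of the eigenvectors with indices in $[2^l,2^{l+1})$. Its dimension $r_l$ is at most $2^l$. Set

$$\omega_l=\min\Big\{1,\Big(\frac{2^l}{\xi^4m}\Big)^{1/4}\Big\},\qquad \alpha_l=\frac{\omega_l}{8L},\qquad \beta_l=\varepsilon\alpha_l,\qquad s_l=\frac{t_0}{\alpha_l}\sqrt{\frac{r_l}m}.$$

At most $1+4\log_2(1/\xi)$ of the $\omega_l$ equal one, and the others sum to less than $7$. Therefore $\sum_l\alpha_l\le1$.

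If $\omega_l=1$, then $s_l\le\kappa\sqrt{r_l/m}$ and $\mu=\kappa\beta_l$, so case (a) of Lemma 4.1 applies. If $\omega_l<1$, then $\sqrt{r_l/m}\le\xi^2\omega_l^2$. Using $L\xi\le1$, we get $s_l/\xi\le8t_0\omega_l=\kappa\beta_l$, so case (b) applies. In either case, let $p_l$ be the point given by the lemma for $(F_l,\beta_l,s_l)$.

Let $\Pi_l$ be the projection onto $\mathcal K$ in the corresponding norm $|\cdot|_{\beta_l}$. Define

$$\psi_l(y)=\alpha_l(\Pi_l-I)\big(p_l+t_0P_{F_l}Zy/\alpha_l\big),\qquad \psi=\sum_l(\alpha_lp_l+\psi_l).$$

Then $t_0Zy+\psi(y)$ is a combination of points of $\mathcal K$ with weights $\alpha_l$. It belongs to $\mathcal K$ because $0\in\mathcal K$.

Since $\Pi_l-I$ is nonexpansive, and by the choice of $p_l$,

$$|\psi_l(y)-\psi_l(y')|_{\beta_l}\le t_0\|P_{F_l}Z(y-y')\|,\qquad \mathbb E|\psi_l(g)|_{\beta_l}^2\le\varepsilon^2t_0^2r_l/m.$$

It follows that $\psi'=\sum_lP_{F_l}\psi_l$ is $t_0$-Lipschitz, because the $F_l$ are orthogonal. Also, $\psi''=\sum_l(I-P_{F_l})\psi_l$ is $\varepsilon t_0$-Lipschitz, because $\sum_l\beta_l\le\varepsilon$. Thus $\psi\in\mathcal A$. Moreover,

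$$\langle W,\operatorname{Cov}Z^T\psi'(g)\rangle\le\frac{\varepsilon^2t_0^2}m\sum_l2^lw_{2^l}\le\frac{2\varepsilon^2t_0^2}m.$$

By (G1), the same quantity for $\psi''$ is at most $\varepsilon^2t_0^2/m$. Since $(\sqrt2+1)^2<6$, inequality (7) follows.

*Separation.* Covariance is convex in the semidefinite order. Hence the set of symmetric matrices that dominate $\operatorname{Cov}Z^T\psi(g)$ for some $\psi\in\mathcal A$ is convex. Suppose it were disjoint from the open convex set $\{Q:Q\prec\delta_0t_0^2I/m\}$. A separating functional would then be positive semidefinite and, after normalization, would contradict (7). So a single $\psi\in\mathcal A$ satisfies $\operatorname{Cov}Z^T\psi(g)\preceq\delta_0t_0^2I/m$.

The map $a_0(y)=\Phi^{-1}(t_0Zy+\psi(y))$ takes values in $K$. It satisfies (S1) and (S2) with $t=\xi t_0$ and $\theta=\xi\mu$.

Finally, choose $d\in K$ with $\|Z^Td\|\ge\xi$. One of the maps $a_0/2$ and $(a_0+d)/2$ has a mean $p$ with $\|Z^Tp\|\ge\xi/4\ge\theta\|p\|$. That map is a $(\xi t_0/2,\ \xi\mu)$-sampler. ∎

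**Theorem 4.3.** *For every $\Omega$, $x_0$, $\Delta$, $A$, and $m$, there is a completion with*

$$\sigma_n([A\ D])\ge c\,\frac{\xi}{\log(\mathrm e/\xi)}\,\min\{\sigma,\Delta\}.$$

*Conversely, let $1\le m<n$, $\zeta\in(0,1]$, and $\sigma\in(0,\Delta]$. There is an instance with $\xi\in[\zeta/4,\zeta]$, and with $n-m$ feasible history directions of smallest singular value $\sigma$, on which every completion has $\sigma_n([A\ D])\le4\xi\sigma$.*

*Proof.* The first assertion follows from Lemma 4.2 and Theorem 2.4.

For the second, let $x_0=0$, let $A=\sigma[\mathbf e_1\cdots\mathbf e_{n-m}]$, and let $Z$ consist of the last $m$ unit vectors. Take $\Omega=\{d:\|Z^Td\|\le\zeta d_1\}$. Then $\xi\le\zeta$. Also $\xi\ge\zeta/4$, because $K$ contains the ball of radius $\zeta\Delta/4$ about $\Delta\mathbf e_1/2$.

If the first row of $D$ vanishes, then $Z^TD=0$ and $[A\ D]$ is singular. Otherwise take a column $d$ with $d_1>0$ and a unit vector $y=y_1\mathbf e_1+Zz$ with $D^Ty=0$. Then $|y_1|d_1=|z^TZ^Td|\le\zeta d_1$. Therefore $\|[A\ D]^Ty\|=\sigma|y_1|\le\zeta\sigma\le4\xi\sigma$. ∎

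## 5. The Cost of Pivot Maximization

Let $K=\mathbb R^n_{\ge0}\cap B$, and let $A$ have $n-m$ independent columns. Let $P_i$ project onto the orthogonal complement of the columns of $A$ and $d_1,\dots,d_{i-1}$. The *greedy completion* chooses $d_i\in K$ to maximize the pivot $r_i=\|P_id_i\|$. This is the subproblem that [7, Algorithm 3] solves approximately. Exchanging two maximizations gives

$$r_i=\max\{\|z^+\|:\ z\in\operatorname{range}(P_i),\ \|z\|=1\}\ge1/\sqrt2. \tag{8}$$

If the maximizer $z$ is unique, then $d_i=z^+/\|z^+\|$ and $P_id_i=r_iz$.

**Lemma 5.1.** *Every greedy completion satisfies $\|(Z^TD)^{-1}\|\le\sqrt{2\mathrm e}\,\mathrm e^{\sqrt m}$.*

*Proof.* Let $R$ be the triangular QR factor of $Z^TD$, with diagonal entries $r_i$. Greediness gives $\sum_{k=i}^{j-1}R_{kj}^2\le r_i^2-r_j^2$ for $i<j$. In particular, the numbers $\gamma_i=r_i^2-r_{i+1}^2$ are nonnegative, and they sum to at most $1/2$.

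Put $\vartheta=1/(2\sqrt m)$. Let $N$ be strictly upper triangular with $N_{ij}=\mathrm e^{-\vartheta(j-i)}R_{ij}/r_j$. Summation by parts in each column gives

$$\|N\|_F^2\le2\sum_{i<j}\mathrm e^{-2\vartheta(j-i)}\gamma_i\le\frac1{2\vartheta}=\sqrt m.$$

The squared singular values of $I+N$ have product $1$ and sum $m+\|N\|_F^2$. Applying $x\le\mathrm e^{x-1}$ to all but the smallest gives $\|(I+N)^{-1}\|^2\le\mathrm e^{1+\sqrt m}$. Undoing the diagonal scalings costs a factor of at most $\sqrt2\,\mathrm e^{\vartheta m}$. ∎

**Theorem 5.2.** *Every greedy completion satisfies*

$$\sigma_n([A\ D])\ge\frac{\mathrm e^{-\sqrt m}}{7\sqrt m}\min\{\sigma,1\}.$$

*For infinitely many $m$, there are $n\le5m$ and a history with columns in $K$ and $\sigma\ge c$ whose unique greedy completion satisfies $\sigma_n([A\ D])\le2^{1-\sqrt m/32}$.*

*Proof.* The first assertion follows from Lemmas 2.1 and 5.1, since $\|D\|\le\sqrt m$. For the second, we construct $Z$ first and $A$ last.

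*The subspace.* Let $J\ge2$ be a power of two, and put $h=1024J$, $m=Jh$, and $\eta=18/\sqrt h$. Split $y\in\mathbb R^m$ into consecutive blocks $y^{(1)},\dots,y^{(J)}$ of length $h$. Choose $2\ge a_1>\dots>a_m>1$ with a drop of more than $2\eta^2$ at each block boundary. This is possible because $2\eta^2J<1$.

Let $H$ be a Hadamard matrix of order $h$. For $2\le l\le J$, put

$$s_l=Hy^{(l)}/\sqrt h,\qquad \tau_l=\eta\,\mathbf 1^Ty^{(l-1)}/h.$$

Define a matrix $T$ by letting $4Ty$ list the numbers

$$\sqrt{a_i}\,y_i\quad(i\in[m]),\qquad \pm s_{lj}-\tau_l\quad(l\ge2,\ j\in[h]),\qquad \sqrt{2h}\,\tau_l\quad(l\ge2).$$

Then $16\|T\|^2\le4+4\eta^2\le8$. Hence $Q=\big((I-T^TT)/2\big)^{1/2}\succeq I/2$. The matrix $Z$ obtained by stacking $Q$, $-Q$, and $T$ has orthonormal columns and $n\le5m$ rows.

With $\psi(x)=x|x|$, we have $\|(Zy)^+\|^2=\frac12\|y\|^2+\frac1{32}f(y)$, where

$$f(y)=\sum_ia_i\psi(y_i)+\sum_{l,j}\chi(s_{lj},\tau_l),\qquad \chi(s,\tau)=\psi(s-\tau)-\psi(s+\tau)+2\psi(\tau).$$

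The function $\chi$ is odd in $\tau$. For $\tau\ge0$, it equals $2\tau^2-4|s|\tau$ if $|s|\ge\tau$, and $-2s^2$ otherwise. Thus $\chi(s,\tau)\le4|s|\tau^-$, and

$$\sum_j\chi(s_{lj},\tau_l)\le4\eta\|y^{(l)}\|\,\|(y^{(l-1)})^-\|\le2\eta^2\|y^{(l)}\|^2+2\|(y^{(l-1)})^-\|^2.$$

*The greedy choices.* Let $i$ lie in block $l_0$, and let $y$ be a unit vector supported on $\{i,\dots,m\}$. The $\chi$-terms with $l\le l_0$ vanish, so

$$f(y)\le\sum_ja_jy_j^2-2\sum_j(a_j-1)(y_j^-)^2+2\eta^2\sum_{l>l_0}\|y^{(l)}\|^2\le a_i=f(\mathbf e_i).$$

Equality holds only for $y=\mathbf e_i$. By (8) and induction, any history spanning $V=\operatorname{null}(Z^T)$ leads to $d_i=(Z\mathbf e_i)^+/r_i$ for all $i$.

*The smallest singular value.* The $i$th column of $U=2Z^TZ^+$ is the gradient of $\|(Zy)^+\|^2$ at $\mathbf e_i$. For $i$ in block $l$, the formulas for $\chi$ give

$$U\mathbf e_i=\Big(1+\frac{a_i}{16}\Big)\mathbf e_i-\frac9{4h}\mathbf 1_{l-1},$$

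where $\mathbf 1_l$ is the indicator of block $l$ and $\mathbf 1_0=0$.

Solve $Uw=\mathbf 1_J/\sqrt h$. The diagonal entries of $U$ are at most $9/8$. Hence the entries of $w$ in the last block are at least $8/(9\sqrt h)$. Each entry of an earlier block is at least twice the average of the following block. Thus $\|w\|\ge\frac89\,2^{J-1}$. Since $Z^TD=\frac12U\operatorname{diag}(1/r_i)$ and $J=\sqrt m/32$,

$$\sigma_n([A\ D])\le\sigma_m(Z^TD)\le\frac1{\sqrt2\,\|w\|}\le2^{1-\sqrt m/32}.$$

*The history.* Put $N=Q^{-1}T^T$, so that $\|N\|\le\sqrt2$. For $w\ge0$, the vector $\iota(w)=((Nw)^-,(Nw)^+,w)$ is nonnegative, lies in $V$, and has norm at most $\sqrt3\|w\|$.

If $v\in V$ is a unit vector with third block $w$, then $v-\iota(w^+)+\iota(w^-)$ has the form $(z,z,0)$ and has norm less than $4$. Splitting $z=z^+-z^-$ writes $v$ as a difference of two nonnegative vectors of $V$, each of norm at most $6$. So $K\cap V$ has pivot threshold at least $1/12$ within $V$. Theorem 4.3, applied in $V$ with an empty history, gives a basis $A$ of $V$ with columns in $K$ and $\sigma\ge c$. ∎

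On these instances, Theorem 3.2 gives a completion with $\sigma_n([A\ D])\ge c$. Algorithm 3 of [7] returns the greedy completion if its null-space bases are the remaining columns of $Z$, because each greedy direction is then among its candidates.

## 6. Conclusion

Completing an interpolation set under unrelaxable convex constraints need not cause a loss of conditioning that grows with the dimension. The worst-case loss lies between a constant multiple of $1/\xi$ and a constant multiple of $\log(\mathrm e/\xi)/\xi$. For bound constraints, the optimal order is attained by shifting, clipping, and averaging two coupled Gaussian matrices, whereas exact pivot maximization can be superpolynomially worse. We do not know whether the logarithm in Theorem 4.3 is necessary, or whether its completion can be computed efficiently from projections onto $\Omega$.

## Appendix A. Proof of Lemma 2.3

We use the standard splitting of a unit vector into a sparse part and a flat part. Let $X=\varphi(G)$, with independent columns $X_i$, and put $\kappa=\sqrt\delta$. Every unit vector $w$ can be written as $w'+w''$, where $\|w'\|\le1$, $w'$ has at most $\kappa m$ nonzero entries, and $\|w''\|_\infty\le(\kappa m)^{-1/2}$.

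*The sparse part.* If $\kappa m<1$, this part is absent. Otherwise, take a $1/2$-net of the unit sphere on each support of size $\lfloor\kappa m\rfloor$. These nets can be chosen to have at most $(5\mathrm e/\kappa)^{\kappa m}$ points in total.

For a fixed unit vector $w$, the quantity $\|Xw\|$ is a 1-Lipschitz function of $G$. Its mean is at most $\sqrt\delta$, since the columns are independent and centered. By (G1),

$$\mathbb E\sup\|Xw'\|\le2\sqrt\delta+2\sqrt{2\kappa\log(5\mathrm e/\kappa)}.$$

*The flat part.* We have $\|Xw''\|\le(\kappa m)^{-1/2}\sup_{\|x\|=1}\sum_i|x^TX_i|$, and $\mathbb E|x^TX_i|\le\sqrt{\delta/m}$ for every unit vector $x$. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [3, Chapter 11] give

$$\mathbb E\sup_{\|x\|=1}\sum_i|x^TX_i|\le\sqrt{\delta m}+2\,\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\le3\sqrt{\delta m}.$$

Adding the two parts, we conclude that

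$$\mathbb E\|X\|\le2\sqrt\delta+2\sqrt{2\kappa\log(5\mathrm e/\kappa)}+3\sqrt{\delta/\kappa}\le C\delta^{1/5}.\qquad∎$$
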